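\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Universal Tester-Learners for Halfspaces: A Perceptron Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

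\begin{document}
\maketitle

\begin{abstract}
Gollakota, Klivans, Stavropoulos and Vasilyan state that halfspaces have a
polynomial-time tester-learner that accepts every nice marginal satisfying a
Poincar\'e inequality. Its error is $O(\opt)+\eps$ under adversarial noise and
$\opt+\eps$ under Massart noise. We replace their non-convex gradient descent and
sum-of-squares program by the perceptron and eigenvalue tests.

For Massart noise we recover the full theorem, with no Poincar\'e assumption. For
adversarial noise, the original proof needs the lemma that conditioning on a strip
preserves the Poincar\'e constant, and this lemma is false. We prove the stated
guarantee for all nice marginals that satisfy its conclusion, and for all isotropic
log-concave marginals. For the remaining nice Poincar\'e marginals we fall short of
the original statement: either the approximation factor is polylogarithmic in
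$1/\eps$, or the running time is polynomial in the dimension but quasi-polynomial
in $1/\eps$.
\end{abstract}

\section{Introduction}

Efficient algorithms for learning noisy halfspaces make assumptions about the
distribution of the examples. The testable learning model of Rubinfeld and Vasilyan
\cite{RV} asks the algorithm to verify as much of its assumption as it uses.
Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV} introduced the version in
which one algorithm has to accept a whole family of distributions.

\begin{definition}[Universal Tester-Learner \cite{GKSV}]
Consider an algorithm that draws independent samples from a distribution $D$ on
$\R^d\times\{\pm1\}$ and either rejects or outputs a classifier. Let $\opt$ be the
least error on $D$ of an origin-centered halfspace. The algorithm is a
\emph{universal tester-learner} for a family $\mathcal D$, with error
$\alpha\cdot\opt+\eps$ and failure probability $\delta$, if the following hold.
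\begin{enumerate}[label=(\alph*),nosep]
\item (Soundness.) For every $D$, the probability that it outputs a classifier of
error above $\alpha\cdot\opt+\eps$ is at most $\delta$.
\item (Completeness.) If the marginal of $D$ on $\R^d$ is in $\mathcal D$, it rejects
with probability at most $\delta$.
\end{enumerate}
In the Massart setting, both conditions range over distributions with Massart labels.
\end{definition}

The main theorem of \cite{GKSV}, their Theorem 4.1, concerns the $\lambda$-nice,
$\gamma$-Poincar\'e marginals (Definitions \ref{def:nice} and \ref{def:poincare}). It
asserts error $\poly(\lambda)(1+\gamma^4)\opt+\eps$ in general and $\opt+\eps$ under
Massart noise, both in polynomial time. We prove the Massart half in a stronger form.

\begin{theorem}[Massart Noise]\label{thm:massart}
Under Massart noise of rate $\eta<1/2$, the family of all $\lambda$-nice marginals has
a universal tester-learner with error $\opt+\eps$. Its time and sample complexity are
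$\poly(d,\lambda,\frac1\eps,\frac1{1-2\eta},\log\frac1\delta)$.
\end{theorem}

The other half needs a correction. The Poincar\'e assumption enters \cite{GKSV} only
through their Lemma A.1, according to which every $\gamma$-Poincar\'e distribution has
the following property.
\begin{quote}
$(\star)$ For every unit vector $w$ and $\sigma>0$, conditioning on
$|\inn{w,x}|\le\sigma$ and projecting onto $w^\perp$ gives a $\gamma$-Poincar\'e
distribution.
\end{quote}
The uniform distribution on a square with a hole is a counterexample
(Appendix \ref{app:strips}). The original argument therefore needs $(\star)$ as a
hypothesis. Under this hypothesis we recover its conclusion, with a smaller power
of $\gamma$.

\begin{theorem}[Adversarial Noise]\label{thm:agnostic}
The $\lambda$-nice marginals satisfying $(\star)$ have a universal tester-learner with
error $\poly(\lambda)(1+\gamma^{3/2})\opt+\eps$. Its time and sample complexity are
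$\poly(d,\lambda,\gamma,\frac1\eps,\log\frac1\delta)$. It also accepts every
$\lambda$-nice log-concave marginal.
\end{theorem}

Without $(\star)$, \emph{we do not prove the adversarial half as it is stated in
\cite{GKSV}}, and we do not know whether it is true. We can match its running time or
its error, but not both together.

\begin{theorem}[All Nice Poincar\'e Marginals]\label{thm:all}
Let $\gamma\ge1$ and $\ell=\log(3\lambda\gamma/\eps)$. The $\lambda$-nice,
$\gamma$-Poincar\'e marginals have universal tester-learners that use
$n=\poly(d,\lambda,\gamma,\frac1\eps,\log\frac1\delta)$ samples and achieve
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item error $\poly(\lambda)\gamma^3\ell^6\cdot\opt+\eps$ in time $\poly(n)$;
\item error $\poly(\lambda)\gamma^3\cdot\opt+\eps$ in time $\poly(n)\,e^{O(\ell^8)}$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:all} is proved in Appendix \ref{app:all}. Theorems \ref{thm:massart}
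and \ref{thm:agnostic} do not use the appendices.

\paragraph{Technical Overview}
Given a direction $w$, let $z$ be the part of $x$ orthogonal to $w$, and let $g$ be the
average of $yz$ over the samples in the strip $|\inn{w,x}|\le\sigma$. We use $g$ as a
perceptron update. If the target $w^*$ labels a point of the strip correctly, then
\[
 y\inn{w^*,z}\ge|\inn{w^*,z}|-2\sigma .
\]
So, once the noise is accounted for, $g$ correlates with $w^*$ unless $|\inn{w^*,z}|$
is small on average. Novikoff's argument \cite{Nov} bounds the number of updates that
can correlate with $w^*$. Hence this average is small at some iterate.

Two testers turn that into an error bound. One certifies that a small average forces
$w^*$ to be close to $\pm w$. By H\"older's inequality this reduces to a fourth-moment
bound, which we read off the top eigenvalue of the covariance of $zz^\top$. The other
certifies that nearby vectors classify the sample similarly.

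This removes from \cite{GKSV} the smoothed surrogate loss, the convergence theorem for
projected SGD, the planar analysis of stationary points, the semidefinite program and
the theorem on certifiable hypercontractivity. The algorithm is deterministic given one
sample. The only outside result in the analysis of Sections \ref{sec:testers} and
\ref{sec:learner} is the Vapnik--Chervonenkis theorem.

\paragraph{Related Work}
The closest work is \cite{GKSV}, which builds on the tester-learner of \cite{GKSVa} and
the structural results of \cite{DKTZa,DKTZb}. We keep its plan of testing local
disagreement and weak anti-concentration. Proposition \ref{prop:strip}, Lemma
\ref{lem:disagree} and Proposition \ref{prop:progress} are shorter counterparts of its
Proposition A.3, Lemma 3.1 and Proposition 4.3, and are proved here from scratch.

The update rule is not new. Averaged perceptron updates appear in \cite{BFKV},
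localization for noisy halfspaces in \cite{ABL}, and perceptron or gradient steps on a
strip in \cite{YZ,Shen,DKTZc}. For Gaussian marginals, \cite{DKKLZ} combine localized
Chow vectors with moment matching and a similar disagreement test. Later work on
testing under Massart noise includes \cite{Goel,DIKL}.

Certifying fourth moments through the variance of quadratic forms is due to Kothari and
Steinhardt \cite{KS}. Letwin \cite{Let} bounded this variance for log-concave
distributions, and we use his result only for the last sentence of Theorem
\ref{thm:agnostic}. Storozhenko \cite{Sto} derives moment certificates from it and
lists testable learning among their applications.

\section{Preliminaries}

\paragraph{Notation and Terminology}
Let $d\ge2$ and $\eps\in(0,1)$. The symbols $\P,\E,\var$ and
$\err(w)=\P[y\ne\sign\inn{w,x}]$ refer to $D$. With a subscript $S$ they refer to the
uniform distribution on the sample $S$. The labels are \emph{Massart of rate $\eta$} if
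some unit vector $w^*$ has $\P[y\ne\sign\inn{w^*,x}\mid x]\le\eta$ for all $x$. In that
case $\err(w^*)=\opt$. When a unit vector $w$ is understood, we write
\[
 z=x-\inn{w,x}w,\qquad R_s=\{x:|\inn{w,x}|\le s\}.
\]

\paragraph{Definitions and Distributional Assumptions}

\begin{definition}[Nice Distributions \cite{DKTZb,GKSV}]\label{def:nice}
For $\lambda\ge1$, a distribution on $\R^d$ is \emph{$\lambda$-nice} if
$\E\inn{v,x}^2\in[1/\lambda,\lambda]$ for all unit $v$, and the density $q$ of each
two-dimensional marginal has two properties:
\begin{enumerate}[nosep]
\item $q(x)\ge1/\lambda$ for $\|x\|\le1/\lambda$;
\item $q(x)\le Q(\|x\|)$ for some $Q\le\lambda$ with
$\int_0^\infty r^kQ(r)\,dr\le\lambda$ for $k=1,3,5$.
\end{enumerate}
\end{definition}

Isotropic log-concave distributions are $O(1)$-nice \cite{LV}.

\begin{definition}[Poincar\'e Distributions]\label{def:poincare}
A distribution is \emph{$\gamma$-Poincar\'e} if $\var f\le\gamma\,\E\|\nabla f\|^2$ for
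all differentiable $f$.
\end{definition}

\begin{proposition}[Strip Statistics]\label{prop:strip}
For a $\lambda$-nice marginal, orthonormal $v,w$, $k\in\{0,2,4\}$, $s>0$ and
$0<\sigma\le\frac1{2\lambda}$,
\[
 \E[\inn{v,x}^k\ind_{R_s}]\le8\lambda s,\qquad
 \P\bigl[x\in R_\sigma,\ |\inn{v,x}|\ge\tfrac1{4\lambda}\bigr]\ge\sigma/\lambda^2 .
\]
In particular, $\E[\inn{v,x}^k\mid R_\sigma]\le8\lambda^3$.
\end{proposition}

\begin{proof}
Use the coordinates $a=\inn{w,x}$ and $t=\inn{v,x}$, and put $r=\sqrt{a^2+t^2}$. For
fixed $a$ we have $t\,dt=r\,dr$, so
$\int_\R t^kQ(r)\,dt\le2\lambda+2\int_1^\infty r^kQ(r)\,t\,dt\le4\lambda$. Integrating
over $|a|\le s$ gives the first bound. The region $|a|\le\sigma$,
$\frac1{4\lambda}\le|t|\le\frac1{2\lambda}$ has area $\sigma/\lambda$ and lies in the
disc of radius $1/\lambda$, which gives the second.
\end{proof}

We need $(\star)$ only for quadratic forms.

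\begin{definition}[Strip Variance]
A $\lambda$-nice distribution has \emph{strip variance at most $\kappa$} if
$\var(z^\top Az\mid R_\sigma)\le\kappa$ for all unit $w$, all
$0<\sigma\le\frac1{2\lambda}$ and all symmetric $A$ with $\|A\|_F=1$.
\end{definition}

\begin{proposition}\label{prop:kappa}
The strip variance of a $\lambda$-nice distribution is at most $8\lambda^3d^2$. It is
at most $32\lambda^3\gamma$ under $(\star)$, and it is $O(\lambda^6)$ if the
distribution is log-concave.
\end{proposition}

\begin{proof}
Condition on $R_\sigma$ throughout, and use Proposition \ref{prop:strip}. The variance
is at most $\E\|z\|^4\le d\sum_i\E z_i^4\le8\lambda^3d^2$. Under $(\star)$ it is at
most $4\gamma\,\E\|Az\|^2\le32\lambda^3\gamma$.

Conditioning on a strip and projecting preserve log-concavity. So in the last case
$z=\mu+\Sigma^{1/2}Y$, with $Y$ isotropic and log-concave on $w^\perp$ and
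$\|\mu\|^2,\|\Sigma\|_{\rm op}\le8\lambda^3$. For such $Y$ and symmetric $M$, Letwin
\cite[Theorem 1.2]{Let} proves $\var(Y^\top MY)\le8\|M\|_F^2$. Hence
$\var(z^\top Az)\le16\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+8\|\Sigma^{1/2}A\mu\|^2
=O(\lambda^6)$.
\end{proof}

\paragraph{Parameters and Sampling}
Fix $\kappa\ge1$. Let $b=1/2$ for adversarial noise and $b=1-2\eta$ for Massart noise,
and set
\[
 \Lambda=300\lambda^5,\quad \beta=\frac1{\sqrt{2\Lambda^3\kappa}},\quad
 L=\frac{16\Lambda^{3/2}}\beta,\quad \sigma_0=\frac{b\eps}{L^2},\quad
 \xi=\frac{\sigma_0^2}\Lambda,\quad \rho^2=\frac{\lambda d}\xi .
\]
We work with the truncated strips $T_s=R_s\cap\{\|x\|\le\rho\}$. For a $\lambda$-nice
marginal, Markov's inequality gives $\P[\|x\|>\rho]\le\xi$.

Call $S$ \emph{representative} if $|\E_Sf-\E f|\le\xi$ for every $f$ of the form
$\ind\{y\ne\sign\inn{w,x}\}$, $\ind\{\|x\|>\rho\}$ or $\phi\ind_{T_s}$. Here $w$ and
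$s$ are arbitrary, and $\phi$ is one of
\[
 1,\qquad \inn{v,x}^2,\qquad (x^\top Ax-c)^2
 \qquad(\|v\|\le1,\ \|A\|_F\le1,\ |c|\le\rho^2).
\]
In the Massart case $\phi$ may also be $\psi=y\inn{w^*,x}-b|\inn{w^*,x}|$.

\begin{proposition}\label{prop:sample}
For any $D$, a sample of size $\poly(d,\rho,\frac1\xi,\log\frac1\delta)$ is
representative with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
By the Vapnik--Chervonenkis theorem \cite{AB}, $O((V+\log\frac1\delta)/\alpha^2)$
samples estimate all probabilities in a class of VC dimension $V$ to within $\alpha$,
except with probability $\delta$. This handles the indicators. If a fixed $\phi$ is
bounded by $M$ for $\|x\|\le\rho$, then
\[
 \phi\ind_{T_s}=\int_0^M\bigl(\ind_{T_s\cap\{\phi>t\}}-\ind_{T_s\cap\{\phi<-t\}}\bigr)\,dt,
\]
and these sets have VC dimension $O(d)$ as $w,s,t$ vary. Apply this to $\psi$ and to
each monomial of degree at most $4$. Every other $\phi$ is a combination of these
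monomials whose absolute coefficients sum to at most $(d+\rho^2)^2$.
\end{proof}

\section{Universal Testers}\label{sec:testers}

Both testers receive $S$, a unit vector $w$ and a width
$\sigma\in[\sigma_0,\frac1{2\lambda}]$. Note that $\xi\le\sigma/\Lambda$.

\subsection{Testing Local Disagreement}

The first tester accepts if $\P_S[\|x\|>\rho]\le\sigma$ and
\begin{equation}\label{test:one}
 \P_S[T_s]\le\Lambda s,\qquad
 \bigl\|\E_S[zz^\top\ind_{T_s}]\bigr\|_{\rm op}\le\Lambda s
 \qquad\text{for all }s\ge\sigma .
\end{equation}
Only $s=\sigma$ and the larger sample values of $|\inn{w,x}|$ need to be checked.

\begin{lemma}[Testable Local Disagreement]\label{lem:disagree}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item Suppose the tester accepts. Let $\theta\ge\sigma$, and let $w'=\alpha w+v$ be a
unit vector with $v\perp w$ and $\|v\|\le\theta$. Then one of $\pm w$ disagrees with
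$w'$ on at most a $4\Lambda\theta$ fraction of $S$.
\item If the marginal is $\lambda$-nice and $S$ is representative, the tester accepts.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we may assume $\theta\le1/2$ and, after changing the sign of $w$, that
$\alpha\ge\sqrt3/2$. The points with $\|x\|>\rho$ or $x\in T_\theta$ have mass at most
$\sigma+\Lambda\theta$. Any other point of disagreement has
$|\inn{v,z}|\ge\alpha|\inn{w,x}|$, and so
\[
 1\le\frac43\cdot\frac{\inn{v,z}^2}{\inn{w,x}^2}
  =\frac83\int_\theta^\infty\inn{v,z}^2\,\ind_{T_s}(x)\,\frac{ds}{s^3}.
\]
By \eqref{test:one}, the last expression has average at most
$\frac83\Lambda\theta^2\int_\theta^\infty s^{-2}ds=\frac83\Lambda\theta$ over $S$. The
total is at most $4\Lambda\theta$.

For (b), we have $\P_S[\|x\|>\rho]\le2\xi\le\sigma$. By Proposition \ref{prop:strip},
both quantities in \eqref{test:one} are at most $8\lambda s+\xi\le9\lambda s$.
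\end{proof}

\subsection{Testing Weak Anti-Concentration}

Write $T=T_\sigma$, and let $\E_T$ and $\var_T$ refer to the uniform distribution on
the samples in $T$. The second tester accepts if
\begin{equation}\label{test:two}
 \P_S[T]\ge\frac\sigma\Lambda,\qquad
 \min_{v\perp w,\ \|v\|=1}\E_T\inn{v,z}^2\ge\frac1\Lambda,\qquad
 \max_{A=A^\top,\ \|A\|_F=1}\var_T(z^\top Az)\le\Lambda\kappa .
\end{equation}
The minimum and the maximum are extreme eigenvalues of explicit quadratic forms in at
most $d^2$ variables.

\begin{lemma}[Testable Weak Anti-Concentration]\label{lem:anti}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item If the tester accepts, then
$\E_T|\inn{v,z}|\ge\beta\,(\E_T\inn{v,z}^2)^{1/2}\ge\beta\|v\|/\sqrt\Lambda$ for all
$v\perp w$.
\item If the marginal is $\lambda$-nice with strip variance at most $\kappa$, and $S$
is representative, the tester accepts.
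\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\|v\|=1$ and $a_k=\E_T|\inn{v,z}|^k$, so that $a_2\ge1/\Lambda$. Taking
$A=vv^\top$ gives $a_4\le\Lambda\kappa+a_2^2\le a_2^2/\beta^2$. H\"older's inequality
$a_2^3\le a_1^2a_4$ then yields $a_1\ge\beta\sqrt{a_2}$.

For (b), Proposition \ref{prop:strip} and $\P[\|x\|>\rho]\le\xi$ give, for unit
$v\perp w$,
\[
 \frac\sigma{2\lambda^2}\le\frac\sigma{\lambda^2}-2\xi\le\P_S[T]\le9\lambda\sigma,\qquad
 \E_S[\inn{v,z}^2\ind_T]\ge\frac{\sigma/\lambda^2-\xi}{16\lambda^2}-\xi
 \ge\frac\sigma{32\lambda^4}.
\]
The first two conditions follow. For the third, let $q=z^\top Az$ and
$c=\E[q\mid T]\in[-\rho^2,\rho^2]$. The mean minimizes the mean squared deviation, and
$T\subseteq R_\sigma$. Therefore
\[
 \P_S[T]\var_Tq\le\E_S[(q-c)^2\ind_T]\le\E[(q-c)^2\ind_T]+\xi
 \le\P[R_\sigma]\var(q\mid R_\sigma)+\xi .
\]
Dividing by $\P_S[T]$ gives
\begin{equation}\label{eq:transfer}
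 \var_Tq\le16\lambda^3\var(q\mid R_\sigma)+1,
\end{equation}
which is at most $\Lambda\kappa$.
\end{proof}

\section{The Universal Tester-Learner}\label{sec:learner}

By Proposition \ref{prop:kappa}, the next theorem gives Theorem \ref{thm:massart} with
$\kappa=8\lambda^3d^2$, and Theorem \ref{thm:agnostic} with
$\kappa=O(\lambda^6(1+\gamma))$.

\begin{theorem}[Perceptron Tester-Learner]\label{thm:main}
For $\lambda,\kappa\ge1$, the $\lambda$-nice marginals of strip variance at most
$\kappa$ have a universal tester-learner with error
$\poly(\lambda)\kappa^{3/2}\opt+\eps$ under adversarial noise, and $\opt+\eps$ under
Massart noise. Its time and sample complexity are
$\poly(d,\lambda,\kappa,\frac1\eps,\frac1b,\log\frac1\delta)$.
\end{theorem}

We first show that every update makes progress unless the current direction is already
good.

\begin{proposition}[Progress]\label{prop:progress}
Let $S$ be representative, suppose that both testers accept $(w,\sigma)$, and put
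$g=\E_T[yz]$. In the Massart case let $w^*$ be the target. In the adversarial case let
$w^*$ be any unit vector with $L^2\err_S(w^*)\le\sigma$. Then
\[
 \inn{g,w^*}\ge\sigma\qquad\text{or}\qquad
 \min\{\err_S(w),\err_S(-w)\}\le\err_S(w^*)+L\sigma/b .
\]
\end{proposition}

\begin{proof}
Let $v$ be the part of $w^*$ orthogonal to $w$, and let $Z=\inn{v,z}=\inn{w^*,z}$. On
$T$ we have $|Z-\inn{w^*,x}|\le\sigma$. We claim that
\begin{equation}\label{eq:progress}
 \inn{g,w^*}=\E_T[yZ]\ge b\,\E_T|Z|-3\sigma .
\end{equation}

In the Massart case $\E[\psi\mid x]\ge0$, so $\E_T\psi\ge-\xi\Lambda/\sigma\ge-\sigma$.
Replacing $\inn{w^*,x}$ by $Z$ in the two terms of $\psi$ costs at most $2\sigma$,
which proves \eqref{eq:progress}.

In the adversarial case, let $I$ indicate that $w^*$ errs. Then
$\E_TI\le\Lambda\err_S(w^*)/\sigma\le\beta^2/16$. Every sample in $T$ satisfies
$yZ\ge|Z|-2\sigma-2I|Z|$. By Cauchy--Schwarz and Lemma \ref{lem:anti}(a),
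\[
 2\,\E_T[I|Z|]\le\tfrac\beta2(\E_TZ^2)^{1/2}\le\tfrac12\E_T|Z|,
\]
which again proves \eqref{eq:progress}.

If $\inn{g,w^*}<\sigma$, then \eqref{eq:progress} and Lemma \ref{lem:anti}(a) give
$\|v\|\le\theta$, where $\theta=4\sqrt\Lambda\,\sigma/(b\beta)\ge\sigma$. Since
$4\Lambda\theta=L\sigma/b$, Lemma \ref{lem:disagree}(a) gives the second alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The algorithm is the following.
\begin{enumerate}
\item Draw $S$ as in Proposition \ref{prop:sample}.
\item For each width $\sigma\in\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$ up to
$\frac1{2\lambda}$, start from $u=0$ and repeat
$N=\lfloor\rho^2/\sigma_0^2\rfloor+1$ times:
\begin{itemize}[nosep]
\item Let $w=u/\|u\|$, or any unit vector if $u=0$. Record $w$ and $-w$.
\item Run both testers on $(w,\sigma)$, and \textbf{reject} if either one rejects.
\item Update $u\leftarrow u+\E_T[yz]$.
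\end{itemize}
\item \textbf{Accept}, and output the recorded vector $\hat w$ of least error on $S$.
\end{enumerate}
Its complexity is as claimed. Assume that $S$ is representative, which has probability
at least $1-\delta$.

\paragraph{Soundness.}
Suppose the algorithm accepts, and let $\sigma$ be a width and $w^*$ a vector as in
Proposition \ref{prop:progress}. Each update is orthogonal to the current $u$ and has
norm at most $\rho$, so the final $u$ has norm at most $\rho\sqrt N$. If every update
had $\inn{g,w^*}\ge\sigma$, we would get $N\sigma\le\inn{u,w^*}\le\rho\sqrt N$,
contrary to the choice of $N$. Hence
\begin{equation}\label{eq:final}
 \err_S(\hat w)\le\err_S(w^*)+L\sigma/b .
\end{equation}

In the Massart case take $\sigma=\sigma_0$. Then
$\err(\hat w)\le\opt+2\xi+\eps/L\le\opt+\eps$.

In the adversarial case let $w^*$ be any unit vector, and take the smallest width
$\sigma\ge L^2\err_S(w^*)$. It is at most $\sigma_0+2L^2\err_S(w^*)$, so
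\eqref{eq:final} gives
\[
 \err_S(\hat w)\le5L^3\err_S(w^*)+\eps/L .
\]
If there is no such width, then $L^2\err_S(w^*)>\frac1{4\lambda}$, and the same bound
holds because its right side exceeds $1$. Passing to true errors and taking the infimum
over $w^*$,
\[
 \err(\hat w)\le5L^3\opt+6L^3\xi+\eps/L\le5L^3\opt+\eps .
\]
Finally, $5L^3=\poly(\lambda)\kappa^{3/2}$.

\paragraph{Completeness.}
For a marginal in the family, both testers accept every pair $(w,\sigma)$, by part (b)
of Lemmas \ref{lem:disagree} and \ref{lem:anti}.
\end{proof}

\appendix

\section{Strips of Poincar\'e Distributions}\label{app:strips}

\begin{proposition}[Counterexample to Lemma A.1 of \cite{GKSV}]
Some $O(1)$-nice, $O(1)$-Poincar\'e distribution on $\R^2$ fails $(\star)$ for every
$\gamma$.
\end{proposition}

\begin{proof}
Take the uniform distribution on $(-3,3)^2\setminus([-1,1]\times[1,2])$. This is a
bounded connected Lipschitz domain, so the classical Poincar\'e inequality holds on it.
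The domain contains the open unit disc, so the distribution is also $O(1)$-nice.
Conditioned on $|x_1|\le\sigma$, for any $\sigma\le1$, the coordinate $x_2$ is uniform
on $(-3,1)\cup(2,3)$. A smooth function equal to $0$ on the first interval and $1$ on
the second has positive variance, but its derivative vanishes almost surely.
\end{proof}

The faulty step in \cite{GKSV} applies the Poincar\'e inequality of the whole
distribution to integrals over the strip alone. The difficulty is not limited to
disconnected supports: a thin strip can carry almost any nice distribution. Let $\N_k$
be the standard Gaussian measure on $\R^k$.

\begin{proposition}[Planting a Distribution in a Strip]
Let $\nu\le M\N_{d-1}$ be a probability measure such that $\N_1\otimes\nu$ is
$\lambda$-nice, and let $\sigma\le1/M$. Draw $x_1\sim\N_1$. Draw the other coordinates
from $\frac12(\N_{d-1}+\nu)$ if $|x_1|\le\sigma$, and from $\N_{d-1}$ otherwise. The
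resulting law $\mu$ is $O(\lambda)$-nice and $O(1)$-Poincar\'e, with absolute constants.
\end{proposition}

\begin{proof}
Niceness follows from $\frac12\N_d\le\mu\le\N_d+\N_1\otimes\nu$. Let $f$ have mean zero
under $\N_d$. On each line parallel to the first axis, the fundamental theorem of
calculus gives $\sup_{|x_1|\le1}f^2\le C\int(f^2+(\partial_1f)^2)\,d\N_1$. Since
$\mu\le(1+M\ind\{|x_1|\le\sigma\})\N_d$, the Gaussian Poincar\'e inequality gives
\[
 \var_\mu f\le\E_\mu f^2\le(1+CM\sigma)\,\E_{\N_d}\bigl[f^2+\|\nabla f\|^2\bigr]
 \le4(1+C)\,\E_\mu\|\nabla f\|^2 .\qedhere
\]
\end{proof}

A fourth-moment test whose threshold does not depend on the width must therefore
certify the fourth moments of every such $\nu$. No polynomial-time constant-factor
certificate is known for general distributions; see \cite{HT}. This is an obstacle to
repairing the proof, not a lower bound for the learning problem.

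\section{Proof of Theorem \ref{thm:all}}\label{app:all}

We show that the quadratic form $A\mapsto\var(z^\top Az\mid R_\sigma)$ on symmetric
matrices has few large eigenvalues. The proof iterates the Poincar\'e inequality on a
polynomial with centered derivatives, as in \cite{KS,GS}. Lists of eigenvalues are
padded with zeros.

\begin{lemma}\label{lem:eigen}
Let the marginal be $\lambda$-nice and $\gamma$-Poincar\'e with $\gamma\ge1$, and let
$\sigma\le\frac1{2\lambda}$. The $m$-th largest eigenvalue of this form is at most
$O(\lambda^4\gamma^2)\bigl(1+m^{-1/2}\log^4(\lambda^2/\sigma)\bigr)$.
\end{lemma}

\begin{proof}
A Poincar\'e distribution has moments of all orders \cite{GM}. For a tensor-valued
polynomial $f$, let $\|f\|_p$ be the $L^p$ norm of its Euclidean norm. If $\E f=0$ and
$p\ge2$ is a power of two, then
\begin{equation}\label{eq:lp}
 \|f\|_p\le p\sqrt\gamma\,\|\nabla f\|_p .
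\end{equation}
For $p=2$ this is the Poincar\'e inequality in each coordinate. For $p\ge4$, applying
that inequality to $\|f\|^{p/2}$ and using H\"older's inequality gives
\[
 \|f\|_p^p\le\|f\|_{p/2}^p+\gamma(p/2)^2\|f\|_p^{p-2}\|\nabla f\|_p^2 .
\]
Hence $\|f\|_p^2\le\|f\|_{p/2}^2+\gamma(p/2)^2\|\nabla f\|_p^2$, and \eqref{eq:lp}
follows by induction.

We may assume that the $m$-th eigenvalue is positive. Let $A_1,\dots,A_m$ be
orthonormal eigenvectors for the top $m$ eigenvalues. The form depends only on the
compression of $A$ to $w^\perp$, so $A_iw=0$. Put
\[
 \bar x=x-\E x,\qquad \Sigma=\E\bar x\bar x^\top,\qquad
 q_i=\bar x^\top A_i\bar x-\tr(A_i\Sigma),\qquad F=\frac1m\sum_{i=1}^mq_i^2 .
\]
Write $\E'$ for expectation conditioned on $R_\sigma$. Niceness gives
$\|\E x\|^2,\|\Sigma\|_{\rm op}\le\lambda$, and Proposition \ref{prop:strip} gives
$\|\E'\bar x\bar x^\top\|_{\rm op}=O(\lambda^3)$. Up to an additive constant,
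$z^\top A_iz=q_i+2\inn{A_i\E x,\bar x}$. So the average of the top $m$ eigenvalues is
at most $2\E'F+O(\lambda^4)$.

Compare $F$ with the quadratic
\[
 P=\E F+\inn{\E\nabla F,\bar x}+\tfrac12\inn{\E\nabla^2F,\ \bar x\bar x^\top-\Sigma}.
\]
We have $\E\|A_i\bar x\|^2\le\lambda$, and so $\E q_i^2\le4\gamma\lambda$. This gives
$\E F\le4\gamma\lambda$. Since $\nabla F=\frac4m\sum_iq_iA_i\bar x$, it also gives
$\|\E\nabla F\|\le8\lambda\sqrt\gamma$. The matrix
$\E\nabla^2F=\frac8m\sum_iA_i\Sigma A_i$ is positive semidefinite with trace at most
$8\lambda$. Therefore $\E'P\le O(\lambda^4\gamma)$.

By construction, $F-P$ and its first two derivatives have mean zero. So does its third
derivative, which is linear in $\bar x$ because $F$ is even in $\bar x$. Its fourth
derivative is $24$ times the symmetrization of $\frac1m\sum_iA_i\otimes A_i$, and has
norm at most $24/\sqrt m$. H\"older's inequality and four applications of
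\eqref{eq:lp} give
\[
 \E'|F-P|\le\P[R_\sigma]^{-1/p}\|F-P\|_p
 \le(\lambda^2/\sigma)^{1/p}\cdot\frac{24p^4\gamma^2}{\sqrt m}.
\]
Choose $p=\Theta(\log(\lambda^2/\sigma))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The algorithm of Theorem \ref{thm:main} uses only widths $\sigma\ge\sigma_0$, and
$\log(\lambda^2/\sigma_0)=O(\ell+\log\kappa)$. Let $C$ be a large absolute constant.

For (i), run it with $\kappa=C\lambda^4\gamma^2\ell^4$. Lemma \ref{lem:eigen} with
$m=1$ supplies the variance bound at all these widths.

For (ii), take $\kappa=C\lambda^4\gamma^2$ and
$m=\lceil\log^8(\lambda^2/\sigma_0)\rceil=O(\ell^8)$, so that the bound in Lemma
\ref{lem:eigen} is at most $\kappa$. The third condition of \eqref{test:two} was used
only to show that $V=\max_{\|v\|=1}\var_T(\inn{v,z}^2)$ is at most $\Lambda\kappa$. We
check this instead by enumerating the top eigenspace, a device familiar from \cite{ABS}.

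Let $\tau_1\ge\tau_2\ge\cdots$ and $B_1,B_2,\dots$ be the eigenvalues and orthonormal
eigenvectors of $A\mapsto\var_T(z^\top Az)$. Then
$\var_T(\inn{v,z}^2)=\sum_i\tau_i(v^\top B_iv)^2$, so $h^2\le V\le h^2+\tau_m$, where
\[
 h=\max_{\|v\|=1}\Bigl(\sum_{i\le m}\tau_i(v^\top B_iv)^2\Bigr)^{1/2}
  =\max_{a\in\R^m,\ \|a\|=1}\Bigl\|\sum_{i\le m}a_i\sqrt{\tau_i}\,B_i\Bigr\|_{\rm op}.
\]
Maximizing over a $\frac12$-net of $e^{O(m)}$ unit vectors $a$ gives a value
$\hat h\in[h/2,h]$. Replace the third condition by $4\hat h^2+\tau_m\le\Lambda\kappa$.
This implies $V\le\Lambda\kappa$, so soundness is unchanged.

For completeness, \eqref{eq:transfer} and Proposition \ref{prop:strip} give
$\hat h^2\le V\le129\lambda^6$. By \eqref{eq:transfer}, Lemma \ref{lem:eigen} and the
Courant--Fischer theorem, $\tau_m\le17\lambda^3\kappa$. Thus
$4\hat h^2+\tau_m\le516\lambda^6+17\lambda^3\kappa\le\Lambda\kappa$, and the new test
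passes.
\end{proof}

\end{document}
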